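# Fourier Features at Nearly Optimal Cost for Sums and Products of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features approximate a shift-invariant kernel to within ε over a whole compact subset of ℝ^d. They use about d/ε² frequencies, and therefore about d²/ε² operations per input point. We show that this cost is governed by the length of a formula for the kernel. If the kernel is assembled from S one-dimensional kernels by sums and products, nested to any depth, the same uniform guarantee can be had with Õ(min(S, d²)/ε²) operations. The map is constructed in polynomial time, and its cost is polylogarithmic in the diameter of the domain. A lower bound shows that this cost is optimal up to logarithms for every S ≥ d. We also lower the known bound on the number of frequencies and remove its second-moment assumption.

## 1 Introduction

Throughout, a kernel is a real, continuous, positive definite function k(x − y) with k(0) = 1. By Bochner's theorem, k(Δ) = E cos ω′Δ, where ω is drawn from a symmetric probability measure p. Rahimi and Recht [1] draw ω₁, …, ω_D independently from p and set

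$$\mathbf z(x)=D^{-1/2}\,[\cos\omega_1'x,\ \sin\omega_1'x,\ \dots,\ \cos\omega_D'x,\ \sin\omega_D'x]'. \tag{1}$$

Their main theorem says that z(x)′z(y) is within ε of k(x − y) throughout a compact set 𝓜 once D is of order dε⁻² log(σ_p diam(𝓜)/ε), where σ_p² = E‖ω‖². Each feature requires an inner product of length d. The time and memory needed for a uniform guarantee are thus quadratic in the dimension.

Kernels are commonly designed by adding and multiplying one-dimensional kernels [7]. Let S count the one-dimensional kernels in such a formula, with repetitions. The Gaussian, Laplacian and Cauchy kernels of [1] all have S = d. A spectral mixture kernel [8] with J components has S = Jd. A nested formula can be short even when its expansion has exponentially many terms.

We show how to turn any such formula into a map of the form (1) whose phases share most of their partial sums. The whole feature vector then costs Õ(1/ε²) operations per term of the formula. Here Õ hides a fixed power of the logarithm of the problem parameters.

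Section 3 bounds the number of frequencies for general kernels. Section 4 gives our main result, a fast map that uses this same number of frequencies. Section 5 shows that its cost cannot be improved by more than logarithmic factors. The letters C and c denote positive absolute constants, and ε, δ ∈ (0, 1/2).

## 2 Related Work

Sutherland and Schneider [2] improved the constants in [1]. Sriperumbudur and Szabó [3] removed the factor log(1/ε). Both assume σ_p < ∞ and use a dense frequency matrix.

The best known faster maps rely on Hadamard transforms, beginning with Fastfood [4]. Cherapanamjeri and Nelson [5] proved a uniform guarantee for the Gaussian kernel at cost Õ(d diam(𝓜)²/ε²). Mahabadi, Silwal and Wagner [6] obtained near-linear time for radial kernels and a fixed pair of points, with O(ε⁻² log(1/δ) log(d/δ)) features at failure probability δ. A union bound over a net needs log(1/δ) of order at least d, which brings the cost back to d²/ε². These results use rotation invariance and do not cover general products or sums of products.

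Our construction borrows several ideas. Daniely et al. [9] sample features, one at a time, by descending through a description of the kernel. Merging and resampling populations on a tree is the principle of divide-and-conquer sequential Monte Carlo [10], and Ahle et al. [11] sketch tensor products on a tree. We rebalance formulas in the manner of Brent [12], using heavy paths [13]. Our notion of relative error is akin to that of [14].

Our resampling step sparsifies an abelian Cayley graph. Sparsifiers for such graphs were studied in [15], and their optimal size was found in [16]. Our groups have exponential size, and the main work below is to extract from the formula a sampling rule that can be computed in polynomial time. Its analysis uses dissociated sets [17] and the chaining scheme of Rudelson and Vershynin [18]. Section 3 adapts a volume argument from the theory of random Fourier series [19].

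## 3 Independent Fourier Features

Let 𝒦 be a symmetric convex body containing 𝓜 − 𝓜, and let Y be uniform on 𝒦. Define

$$\psi(r)=E[1-k(rY)],\qquad \Gamma=1+\sum_{j\ge0}2^{j/2}\sqrt{\psi(2^{-2^j})}.$$

The quantity Γ is finite whenever 1 − k(Δ) is bounded by a multiple of some positive power of ‖Δ‖.

**Claim 1 (Number of frequencies).** *Suppose that*

$$D\ge \frac{d\,\Gamma^2+\log(1/\delta)}{\epsilon^2}. \tag{2}$$

*Then the map (1) with independent frequencies satisfies*

$$\Pr\Big[\sup_{x,y\in\mathcal M}|\mathbf z(x)'\mathbf z(y)-k(x-y)|\le C\epsilon\Big]\ge1-\delta. \tag{3}$$

The proof, given in the Appendix, covers 𝒦 in the metric induced by the features. This metric is translation invariant, so its average behavior near the origin controls the size of the cover.

If ψ(r) ≤ λr, then Γ² = O(log(2 + λ)). To see this, use ψ ≤ 2 for the terms with 2^j ≤ 2 log₂(2 + λ); the remaining terms sum to O(1). When 𝒦 is the Euclidean ball of radius diam(𝓜), the inequality 1 − cos u ≤ |u| allows λ = σ_p diam(𝓜)/√d. At constant failure probability it therefore suffices to take

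$$D=O\!\left(\frac d{\epsilon^2}\log\Big(2+\frac{\sigma_p\operatorname{diam}(\mathcal M)}{\sqrt d}\Big)\right).$$

For the Gaussian kernel on a domain of fixed diameter, this saves a factor log d over [3]. For the Laplacian kernel, where σ_p = ∞, an ℓ₁ ball gives λ equal to the ℓ₁ diameter of 𝓜.

## 4 Pooled Fourier Features

A *formula* is a binary tree with S leaves. Leaf m applies a one-dimensional kernel, with spectral measure p_m, to one coordinate of Δ. Several leaves may read the same coordinate. Each internal node takes either the product of its children or a convex combination with positive weights. Arbitrary positive sums reduce to this form by normalization. We give leaf m its own variable t_m and write f(t) for the value of the formula.

A random *parse* ω is generated from the top, starting with an active root. An active product activates both children. An active sum activates one child, chosen according to its weights. An active leaf draws ω_m from p_m. Then f(t) = E cos ω′t, where ω′t sums over the active leaves. Substituting the coordinates of Δ for t turns a parse into a frequency in ℝ^d. Let α_v be the probability that node v is active, and let s_v be the number of leaves below v.

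Choose R with 𝒦 ⊆ [−R, R]^d, and Λ > 0 with Σ_m α_m p_m(|ω| > Λ) ≤ ε². Put

$$\ell=\log\frac{2S(1+\Lambda R)}{\epsilon\delta},\qquad \beta=\epsilon/S.$$

Such a Λ always exists. Since σ_p² = Σ_m α_m E_{p_m}ω², one may take Λ = σ_p/ε when 0 < σ_p < ∞. For the Laplacian kernel one may take Λ = d/ε².

**Rebalancing.** Join each internal node to a child with the most leaves. This partitions the tree into *heavy paths*. The other child is called *light*, and a route from the root to a leaf meets at most log₂ S light children.

A parse walks down a heavy path. At a product it collects the light subformula and continues. At a sum it either continues or exits into the light subformula. At the final leaf it exits into that leaf. For an interval I of the path, let A_I describe what is collected within I, given that the walk passes through I. Let B_I describe what is collected within I, including the exit, given that the walk exits in I.

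Both are formulas that use each original leaf at most once. Indeed, A_I is a product of light subformulas, possibly empty. The formula B_I is the interval cut at its last exit, with its sums reweighted by conditioning. If I₁ and I₂ are the upper and lower halves of I, then

$$A_I=A_{I_1}A_{I_2},\qquad B_I=\theta B_{I_1}+(1-\theta)A_{I_1}B_{I_2}, \tag{4}$$

where θ is the conditional probability of exiting in I₁. Terms of weight zero are omitted, as is B_I when I has no exit. These identities also hold for the laws of the parses. For a whole path, B_I is the subformula at its top.

**Thinning.** A *pool* μ is a finitely supported symmetric probability measure on parses. We write μ̂(t) = ∫ cos ω′t dμ. We keep a pool for each formula in (4), and thin it after every merge.

Lemma 1 in the Appendix assigns to each discretized leaf a vector U_m(ω_m) of dimension O(ℓ). For the formula being thinned, with its own α_v and s_v, put ᾱ_v = α_v + β and define

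$$U(\omega)=\left(\frac{1[m\text{ active}]\,U_m(\omega_m)}{\sqrt{\bar\alpha_m}}\right)_m,\qquad g(\omega)=\|U(\omega)\|^2+\max_{v\text{ active}}\frac{s_v}{\bar\alpha_v}. \tag{5}$$

To *thin* a pool ν with parameter τ ∈ (0, 1), split it into strata Ω_i = {2^{i−1} < g ≤ 2^i}. From each stratum of positive mass, make N_i = ⌈2^i ν(Ω_i)/τ⌉ independent draws from ν conditioned on Ω_i. Give each draw the weight ν(Ω_i)/N_i, shared equally between the draw and its negative. The resulting pool μ, the weights w_j of the draws ω^j, and their number N satisfy

$$E\mu=\nu,\qquad w_j\,g(\omega^j)\le\tau,\qquad N\le \frac2\tau\int g\,d\nu+\#\text{strata}. \tag{6}$$

---

**Algorithm 1** Pooled Fourier Features.

**Require:** A formula for k, samplers for the p_m, and ε, δ, R, Λ, D.

**Ensure:** A map of the form (1) and a program that evaluates it.

1. Set h = ε²/(SΛ) and q = ⌈2πS⌈R/h⌉/ε²⌉. Draw N₀ = ⌈CS²ℓ/ε⁴⌉ samples from each p_m. Replace those of modulus above Λ by zero, and round all toward zero to multiples of 2π/(qh). Replace p_m by their symmetrized empirical measure.
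2. With τ = cε²ℓ⁻⁹, thin each leaf measure. Working upward through the paths and their recursively halved intervals, substitute the pools into (4) and thin the results. An empty product is represented by the empty parse.
3. If step 2 made more than CSℓ¹³/ε² draws, start again.
4. Draw D independent frequencies from the root pool and use them in (1).

---

To evaluate the map at x, compute the phase of every stored parse from the bottom up. At a leaf this takes one multiplication. Every other phase is, up to sign, a copy of an earlier phase or the sum of two earlier phases.

**Claim 2 (Uniform convergence of pooled features).** *Let k be given by any formula with S leaves, and let D satisfy (2). The map returned by Algorithm 1 satisfies (3). It can be evaluated with*

$$O\big(D+S\,\ell^{13}/\epsilon^2\big)$$

*operations and words of memory, counting a sine or cosine as one operation. Its expected construction time is polynomial in S, D, 1/ε, ΛR and log(1/δ).*

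Giving each node an additive error of ε/S would be too expensive. The proof instead keeps the error proportional to 1 − |f|, up to a small additive term, a form of error that sums and products do not amplify. To achieve this in one thinning step, it splits every phase into a linear part and a part that comes from rarely active subformulas. The two terms of g pay for these two parts.

## 5 A Matching Lower Bound

The following bound applies to every way of representing an approximate kernel, whether or not it uses sinusoids.

**Claim 3.** *Let S ≥ d ≥ 2, ε ≤ 1/25 and 𝓜 = [0, 2π]^d. Fix any rule that decodes bit strings into functions on 𝓜 × 𝓜. There is a kernel, given by a formula with at most S leaves and with leaf frequencies of size O(ε⁻⁶), such that every uniform ε-approximation of it needs at least c·min(S, d²)/ε² bits.*

For these kernels, ℓ = O(log(d/ε)) at constant δ, since at most d² leaves are used. A straight-line program with T operations from a fixed finite set and with O(ℓ)-bit constants has a description of O(T(ℓ + log T)) bits. It therefore needs T = Ω(min(S, d²)/(ε²ℓ)).

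Constants of this length suffice for our maps. Claim 2 thus matches the lower bound up to logarithms when S ≤ d², and Claim 1 matches it when S ≥ d². In particular, the dense map of [1] is nearly optimal for unrestricted kernels.

| Source | Kernels | Frequencies | Operations per point |
|---|---|---|---|
| [1] | σ_p < ∞ | O(dε⁻² log(σ_pR/ε)) | Õ(d²/ε²) |
| [3] | σ_p < ∞ | O(dε⁻² log(2 + σ_pR)) | Õ(d²/ε²) |
| [5] | Gaussian | Õ(dR²/ε²) | Õ(dR²/ε²) |
| [6] with a net | radial | Õ(d²/ε²) | Õ(d²/ε²) |
| Claims 1 and 2 | formula size S ≥ d | O(dε⁻² log(2 + σ_pR/√d)) | Õ(min(S, d²)/ε²) |

Table 1: Uniform error ε on a domain of diameter R ≥ 1, at constant failure probability. Our bounds are specialized to σ_p < ∞ for comparison. A kernel with no formula has S = ∞.

## 6 Conclusion

Up to logarithms, the worst-case cost of uniformly accurate features for kernels of formula size S ≥ d is min(S, d²)/ε². For product kernels, including the three listed in [1], this is nearly linear in the dimension. The result is asymptotic: we have not optimized the power of ℓ and make no claim about speed at practical sizes. The lower bound concerns the worst kernel of each formula size, and particular kernels may be cheaper.

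## A Proofs

Besides the inequalities of Hoeffding and McDiarmid, we use three standard results [20, 21]. The ξ_j are independent random signs, and ‖·‖_r is the L^r norm of a random variable, r ≥ 1.

- *Symmetrization.* For independent bounded random functions X_j, we have ‖sup |Σ(X_j − EX_j)|‖_r ≤ 2‖sup |Σ ξ_jX_j|‖_r.
- *Dudley's inequality.* Suppose a process on a finite metric space vanishes at one point, and its increments are subgaussian with parameter equal to the distance. If 𝒩(ρ) denotes the covering number, then ‖sup |X|‖_r ≤ C∫₀^∞ √(log 𝒩(ρ)) dρ + C√r·diam.
- *Dual Sudakov inequality.* Let u₁, …, u_N be vectors with ‖u_j‖² ≤ τ. A Euclidean ball of radius r is covered by at most exp(Cr²τ log(2N)/ρ²) balls of radius ρ in the seminorm max_j |u_j′x|.

Lemmas 1–4 concern the leaf measures produced by step 1 of Algorithm 1. Each t_m ranges over the cyclic group 𝕋 = hℤ/qhℤ, on which ω_m t_m is well defined modulo 2π. Note that log q and log N₀ are O(ℓ). In Lemmas 2–4, f is any formula on s ≤ S of these leaves.

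**Lemma 1 (Linearizing a leaf).** *For each leaf m there are n ≤ log₂(2q) and a map U_m into ℝⁿ with E‖U_m‖² ≤ n and the following property. For every t ∈ 𝕋 and b ∈ {0, 1}, some x ∈ ℝⁿ satisfies*

$$\omega t+\pi b\equiv x'U_m(\omega)\pmod{2\pi}\ \text{ on the support of }p_m,\qquad \|x\|^2\le5n^2\,E[1-\cos(\omega t+\pi b)].$$

*Proof.* For γ = (t, b) in the group 𝕋 × ℤ₂, let φ_γ(ω) ∈ (−π, π] represent ωt + πb. Since 1 − cos u ≥ 2u²/π² on this interval, we have ‖φ_γ‖² ≤ 5E[1 − cos φ_γ] in L²(p_m).

Scan the group in order of increasing ‖φ_γ‖. Keep an element unless it is a combination, with coefficients in {0, ±1}, of elements already kept. The kept elements γ₁, …, γ_n have distinct subset sums, so 2ⁿ ≤ 2q.

Every γ equals Σ e_iγ_i with e_i ∈ {0, ±1}, using only elements with ‖φ_{γ_i}‖ ≤ ‖φ_γ‖. The function Σ e_iφ_{γ_i} is congruent to φ_γ and has norm at most n‖φ_γ‖. Let U_m list an orthonormal basis of the span of the φ_{γ_i}, padded with zeros. Let x hold the coordinates of Σ e_iφ_{γ_i} in this basis. □

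**Lemma 2 (Size of the score).** *Under the law of the parse of f, Eg ≤ Csℓ². On the support of this law, 1/2 ≤ g ≤ e^{Cℓ}.*

*Proof.* Lemma 1 gives E‖U‖² ≤ Csℓ.

Fix a heavy path of f. Let X be the largest value of 1/ᾱ_v over its active nodes, or zero if there are none. If X ≥ u > 0, then the first node of the path with 1/ᾱ_v ≥ u is active, which has probability at most 1/u. Since X ≤ 1/β, it follows that EX ≤ 1 + log(1/β) ≤ Cℓ.

The path contributes at most X times the size s_v of its top node to the maximum in (5). These sizes sum to at most s(1 + log₂ s) over all paths. This proves the bound on Eg.

The root is always active, so g ≥ 1/2. Every atom of p_m has mass at least 1/(2N₀), so ‖U_m‖² ≤ CN₀ℓ. Hence g ≤ CSN₀ℓ/β. □

**Lemma 3 (Splitting a phase).** *Suppose that 1 − (−1)^b f(t) + βs ≤ a. Then there are a set F of nodes with disjoint subtrees, bits (b_v) for v ∈ F, and a vector x such that*

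$$\sum_{v\in F}\bar\alpha_v\le C\ell a,\qquad \|x\|^2\le C\ell^2a,$$

*and every parse satisfies*

$$\omega't+\pi b\equiv x'U(\omega)+\sum_{v\in F\text{ active}}(\omega_v't_v+\pi b_v)\pmod{2\pi}. \tag{7}$$

*Here ω_v and t_v are the restrictions to the leaves below v.*

*Proof.* Set θ₀ = 1/(2 log₂(2s)). We explore the tree from the root, which receives the bit b. At a node v with bit b_v and value f_v, put a_v = 1 − (−1)^{b_v} f_v ≥ 0. If a_v ≥ θ₀, put v in F and stop there. Otherwise there are three cases.

- If v is a leaf, call it *free* and stop.
- If v is a sum, pass b_v to both children. Then a_v is the corresponding convex combination of their a-values.
- If v is a product, give each child the bit of its own sign. Since (−1)^{b_v} f_v > 0, these bits add to b_v modulo 2. Let a₁ and a₂ belong to the heavy and light child. Then 1 − a_v = (1 − a₁)(1 − a₂), so a₁ < θ₀ and a_v ≥ a₁ + (1 − θ₀)a₂.

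A factor 1 − θ₀ is lost only at light children, and (1 − θ₀)^{log₂ s} ≥ 1/2. Unrolling these relations gives

$$\theta_0\sum_{v\in F}\alpha_v+\sum_{m\text{ free}}\alpha_ma_m\le2a_{\rm root}. \tag{8}$$

Since |F| ≤ s, the bound on Σᾱ_v follows.

For a free leaf m, take the vector that Lemma 1 assigns to (t_m, b_m) and multiply it by √ᾱ_m. Let this be block m of x, and let all other blocks be zero. By (8),

$$\|x\|^2\le C\ell^2\sum_{m\text{ free}}(\alpha_m+\beta)a_m\le C\ell^2a.$$

At each active node where the exploration continued, ω_v′t_v + πb_v is congruent to the sum of the same expression over the active children. Expanding from the root gives (7). □

**Lemma 4 (Thinning).** *Put L = ℓ + log(1/τ) and assume τL⁵ ≤ 1. Let ν be a pool of parses of f with |ν̂ − f| ≤ 1 − |f| + βs on 𝕋^s. With probability at least 1 − e^{−3ℓ}, the thinned pool μ satisfies*

$$|\hat\mu-\hat\nu|\le C\sqrt{\tau L^5}\,(1-|f|+\beta s)\quad\text{on }\mathbb T^s.$$

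*Proof.* Fix a ≥ βs, and let T_a be the set of pairs (t, b) that satisfy the hypothesis of Lemma 3. Condition on the draws. To each pair associate the vector y ∈ ℝ^N with

$$y_j=\sqrt{2w_j}\,\Big|\sin\frac{(\omega^j)'t+\pi b}{2}\Big|,\qquad\text{so that}\qquad \sum_jy_j^2=1-(-1)^b\hat\mu(t).$$

The pair (0, 0) belongs to T_a and gives y = 0. By (6) and Lemma 2, log(2N) ≤ CL.

*Covering these vectors in the maximum norm.* Fix ρ > 0, and apply Lemma 3 to each pair. Draws with w_j ≤ ρ² always have 0 ≤ y_j ≤ √2ρ. In any other draw, (5) and (6) show that every active node satisfies s_v ≤ ᾱ_vτ/ρ². Let F_ρ consist of the nodes of F that satisfy this inequality. Then

$$\sum_{v\in F_\rho}s_v\le C\ell a\tau/\rho^2.$$

For each leaf below F_ρ, record its name, its value t_m, its ancestor in F_ρ, and the bit of that ancestor. Each entry has at most 4s²q possibilities. There are therefore at most exp(Cℓ²aτ/ρ²) records. The record determines the sum in (7) for every draw with w_j > ρ².

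The vectors √w_j U(ω^j) have squared norm at most τ. By the dual Sudakov inequality, the possible vectors x are covered by exp(Cℓ²aτL/ρ²) balls of radius ρ in the seminorm max_j √w_j |x′U(ω^j)|.

By (7), two pairs with the same record and the same ball give vectors y within 2ρ of each other. Hence, for every outcome of the draws,

$$\log\mathcal N(\rho)\le\rho_1^2/\rho^2,\qquad \rho_1=C\sqrt{a\tau L^3}.$$

Taking ρ = 2ρ₁ gives 𝒩 = 1, so the diameter is at most 4ρ₁. We also have log 𝒩 ≤ log |T_a| ≤ Csℓ. Using this second bound for ρ < ρ₁/√(sℓ), we obtain ∫√(log 𝒩(ρ)) dρ ≤ Cρ₁ℓ.

*Chaining.* Let Z be the maximum of |μ̂ − ν̂| over T_a, and let V be the maximum of Σy_j². The hypothesis on ν gives V ≤ 2a + Z.

The process Σξ_jy_j² has subgaussian increments with parameter 2√V‖y − ỹ‖_∞. Apply symmetrization, and then Dudley's inequality conditionally on the draws, with r = 4ℓ. This gives

$$\|Z\|_r\le C\rho_1\ell\,\|\sqrt V\|_r\le C\sqrt{a\tau L^5}\,\sqrt{2a+\|Z\|_r}.$$

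Since τL⁵ ≤ 1, it follows that ‖Z‖_r ≤ Ca√(τL⁵). By Markov's inequality, Z exceeds e times this bound with probability at most e^{−4ℓ}.

Take a union bound over the values a = 2^iβs ≤ 4 with i ≥ 0, of which there are at most e^ℓ. For a given t, choose b according to the sign of f(t), and choose the smallest such a with (t, b) ∈ T_a. Then a ≤ 2(1 − |f(t)| + βs), which proves the lemma. □

**Lemma 5 (Sampling frequencies).** *Let μ be a probability measure on ℝ^d with 1 − μ̂ ≤ 2(1 − k) + ζ² on 𝒦, where ζ ≥ 0. Let k̂(Δ) be the average of cos ω_i′Δ over D independent draws from μ. With probability at least 1 − δ/2,*

$$\sup_{\mathcal K}|\hat k-\hat\mu|\le C\big(\Gamma\sqrt{d/D}+\zeta\big)+\sqrt{2\log(2/\delta)/D}.$$

*Proof.* Changing one draw moves the supremum by at most 2/D. By McDiarmid's inequality, it suffices to bound the mean of the supremum by the first term. We may assume D ≥ d, since the bound is trivial otherwise.

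Condition on the draws and put ρ(Δ)² = 2(1 − k̂(Δ)). Then ρ(Δ − Δ̃) = ‖z(Δ) − z(Δ̃)‖ is a translation-invariant pseudometric. Let r_j = 2^{−2^j} and a_j² = E_Y ρ(r_jY)².

By Markov's inequality, the set {Δ ∈ r_j𝒦 : ρ(Δ) ≤ 2a_j} has volume at least r_j^d vol(𝒦)/2. Its translates by points of 𝒦 at mutual distance more than 4a_j are disjoint and lie in 2𝒦. So 𝒦 has a 4a_j-net of size at most 2(2/r_j)^d ≤ exp(3d·2^j).

Consider X(Δ) = D⁻¹ Σξ_i cos ω_i′Δ. Its values are subgaussian with parameter 1/√D. Its increments are subgaussian with parameter ρ/√D, and are bounded by ρ in absolute value. Let J be the least integer with 2^J d ≥ D. Chain through the nets 0, …, J, bounding the expected maximum of the links at each level. This gives

$$E_\xi\sup_{\mathcal K}|X|\le C\sqrt{d/D}\,\Big(1+\sum_{j=0}^J2^{j/2}a_j\Big)+4a_J.$$

The last term is absorbed by the term j = J of the sum. Averaging over the draws gives Ea_j ≤ 2√ψ(r_j) + 2ζ. Since Σ_{j≤J} 2^{j/2} ≤ C√(D/d), symmetrization completes the proof. □

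***Proof of Claim 1.*** Apply Lemma 5 with μ = p and ζ = 0. □

***Proof of Claim 2.*** We first analyze one run of steps 1 and 2. Put H = (1 + ⌈log₂ S⌉)² = O(ℓ²). There are at most 3S thinning steps. Any chain of steps, each using the output of the previous one, has length at most H. Each leaf belongs to at most 2H of the thinned formulas.

*Cost.* Condition on step 1. Pools that are multiplied in (4) come from disjoint parts of the tree, so they are independent. By (6) and induction, each pool has expectation equal to the parse law of its formula, both before and after thinning. In particular, it is supported on parses of that formula.

By (6) and Lemma 2, thinning a formula with s leaves takes at most Csℓ²/τ draws in expectation. The expected total is at most CSHℓ²/τ = O(Sℓ¹³/ε²). With a suitable constant, step 3 therefore accepts with probability at least 1/2. Each draw and each output feature costs O(1) operations and words at evaluation time.

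The scan in Lemma 1 takes time polynomial in q and N₀, by maintaining the set of representable elements. The bound g ≤ CSN₀ℓ/β makes every pool polynomial in size. The merged pools and their strata can thus be listed explicitly, which gives the stated construction time.

*Propagation of error.* Call a pool for a formula f with s leaves *η-accurate* if |μ̂ − f| ≤ η(1 − |f| + βs) on 𝕋^s. The product of two η-accurate pools on disjoint leaves is η-accurate, because

$$|\hat\mu_1\hat\mu_2-f_1f_2|\le|f_2|\,|\hat\mu_1-f_1|+|\hat\mu_2-f_2|\le\eta\big(1-|f_1f_2|+\beta(s_1+s_2)\big).$$

The convex combination in (4) also preserves η-accuracy. This is because 1 − |u| is concave and the leaves of each term are among those of B_I.

Choose the constant in τ = cε²ℓ⁻⁹ so small that τL⁵ ≤ 1 and the factor C√(τL⁵) in Lemma 4 is at most ε/H. Each successful thinning then increases η by at most ε/H. Thus η never exceeds ε, and the hypothesis of Lemma 4 holds as long as all earlier steps have succeeded. Except with probability 3Se^{−3ℓ} ≤ δ/8, the root pool satisfies

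$$|\hat\mu-f|\le\epsilon(1-|f|+\epsilon)\quad\text{on }\mathbb T^S. \tag{9}$$

*Removing the discretization.* Let k° be the kernel obtained by replacing leaf frequencies of modulus above Λ with zero. The choice of Λ gives |k° − k| ≤ 2ε².

Consider grid values with |t_m| ≤ ⌈R/h⌉h. There, rounding the frequencies changes each leaf kernel by at most ε²/S. By Hoeffding's inequality and a union bound over Sq values, passing to the empirical measures changes each by at most another ε²/S, except with probability δ/8. A formula is 1-Lipschitz in each leaf value on [−1, 1]^S. Hence |f − k°| ≤ 2ε² at these grid points.

Moving Δ ∈ [−R, R]^d to a nearest grid point changes each of k° and μ̂ by at most SΛh = ε². Combining these bounds with (9) gives

$$|\hat\mu-k|\le\epsilon(1-|k|)+10\epsilon^2\quad\text{on }[-R,R]^d. \tag{10}$$

One run violates (10) with probability at most δ/4. The accepted run therefore violates it with probability at most δ/2.

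*The final draw.* Inequality (10) implies both |μ̂ − k| ≤ 6ε and 1 − μ̂ ≤ 2(1 − k) + 10ε² on 𝒦. Lemma 5 with ζ² = 10ε², together with (2), now gives (3). □

***Proof of Claim 3.*** Put n = ⌊1/(600ε²)⌋ ≥ 1, and let u_i = i + 4ni² for 1 ≤ i ≤ 2n. The sum u_i + u_j determines i + j through its residue modulo 4n. It then determines i² + j², and hence the pair {i, j}.

Let P(t) = Σ c_i cos u_it with real coefficients, and take norms with respect to the uniform probability measure on [0, 2π]. Expanding the fourth moment of the corresponding sum of complex exponentials gives ‖P‖₄⁴ ≤ 2(Σc_i²)² = 8‖P‖₂⁴. Hölder's inequality then gives ‖P‖₁ ≥ ‖P‖₂³/‖P‖₄² ≥ ‖P‖₂/√8.

For e ∈ {0, 1}ⁿ, define the one-dimensional kernel

$$\kappa_e(t)=\frac1n\sum_{i=1}^n\cos(u_{2i-e_i}\,t).$$

If e and ẽ differ in r places, then ‖κ_e − κ_ẽ‖₂ = √r/n. Since r ≤ n, it follows that

$$\|\kappa_e-\kappa_{\tilde e}\|_1\ge \frac{r}{n\sqrt{8n}}. \tag{11}$$

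Let d₀ = ⌊d/2⌋ and J = min(d₀, ⌊S/d⌋). For an array **e** of Jd₀ strings e_{jm} ∈ {0, 1}ⁿ, define

$$k_{\mathbf e}(\Delta)=\frac1J\sum_{j=1}^J\cos(\Delta_{d_0+j})\prod_{m=1}^{d_0}\kappa_{e_{jm}}(\Delta_m).$$

This formula has J(d₀ + 1) ≤ min(S, d²) leaves, and its frequencies are O(n³) = O(ε⁻⁶).

To compare two such kernels, let Δ_m = t be the only nonzero coordinate among the first d₀. Choose each Δ_{d₀+j} ∈ {0, π} so that all J differences have the same sign. Averaging over m and t gives

$$\sup_{\Delta\in[0,2\pi]^d}|k_{\mathbf e}-k_{\tilde{\mathbf e}}|\ge\frac1{Jd_0}\sum_{j,m}\|\kappa_{e_{jm}}-\kappa_{\tilde e_{jm}}\|_1.$$

The arrays have N = Jd₀n bits. A greedy packing and Hoeffding's inequality give at least exp(N/8) arrays that differ pairwise in at least N/4 bits. By (11), their kernels are pairwise at least 1/(4√(8n)) > 2ε apart.

No function is within ε of two of these kernels, so one of them needs a description of Ω(N) bits. Finally, Jd₀ ≥ min(S, d²)/9 and n ≥ 1/(1200ε²), which proves the claim. □
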